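# Averaged monotone projections and the sample complexity of uncountable feasibility and equilibrium problems in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many members of an uncountable family of convex constraints or equilibrium problems must be examined in a separable Banach space. Our algorithm draws $n$ indices at random, solves the finite problems given by subsamples, and averages the solutions. For consistent measurable families in reflexive, smooth, strictly convex spaces with the Kadec–Klee property, the averaged projections converge strongly, almost surely, to a point lying in almost every member. For families with a common point in the unit ball of an infinite-dimensional space, a sample size independent of the family suffices for approximate feasibility exactly when the space does not contain $\ell_1^k$ uniformly, and we find the sharp exponent. For the mean of Blum–Oettli bifunctions with uniformly Lipschitz sections on a weakly compact convex set, the algorithm is minimax optimal up to a universal factor. We count indices, not operator evaluations.

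**Keywords:** convex feasibility problem, equilibrium problem, monotone projection, Rademacher type, sample complexity.

## 1. Introduction

Problems in image reconstruction, robust control and game theory often ask for a point that satisfies a continuum of convex constraints. The constraints may be fixed point sets or solution sets of equilibrium problems. In infinite dimensions, the projection method of Haugazeau [12] and its monotone form [26] are valued because they converge in norm. Qin, Bin Dehaish, Latif and Cho [20] studied such a method for an uncountable family of mappings and bifunctions in a uniformly smooth Banach space. Each of their steps uses every member of the family. This raises two questions: how many members are really needed, and which property of the space governs that number?

Stochastic feasibility has been studied mainly in Euclidean and Hilbert spaces; see [7, 13, 17]. In $\mathbb R^d$, a solution of $n$ sampled constraints can be chosen to violate a new constraint with probability at most $d/(n+1)$ [8]. In high dimension, solving the sampled problem can fail badly [21, 11, 9]. Dimension-free bounds are instead obtained by mirror descent or regularization [18, 21, 24]. These arguments rest on a uniformly convex function, so on the unit ball they require superreflexivity, and their rates are governed by martingale type. The known lower bounds involve only Rademacher type [25]. The two notions give the same rates in Hilbert and Lebesgue spaces, but they differ in general [14, 19].

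In this paper we close that gap in separable spaces, using neither a regularizer nor a modulus of convexity.

- An average of monotone projection processes, with one new index per step, converges strongly almost surely in reflexive, smooth, strictly convex spaces with the Kadec–Klee property (Theorem 3.1).
- Consider families with a common point in the unit ball. If the dual space has type $p>1$ and $1/p+1/q=1$, then $O(\varepsilon^{-q}/\delta)$ indices give a point within $\varepsilon$ of all members but an expected fraction $\delta$. In infinite dimensions, no method improves on the exponent given by the supremum of the types, and without nontrivial type there is no bound (Corollary 3.7).
- For mean equilibrium problems with uniformly Lipschitz sections on a weakly compact convex set, the best possible expected gap equals the Rademacher complexity of the set, up to universal constants (Corollary 3.7). Thus monotone equilibrium problems need essentially no more samples than linear minimization on the same set.

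Averaging over subsamples is the bagging of Breiman [5], in the form analysed in [6]. Soloff, Barber and Willett [22, 23] proved that it stabilizes any bounded procedure, and the Hilbert space case of Lemma 2.5 is essentially theirs. The passage from stability to generalization follows [21]. Our approach was also suggested by [16], where voting over subsamples overcomes a failure of uniform convergence. To our knowledge, the matching bounds in general spaces and the bound for the equilibrium gap are new.

We treat each finite subproblem as solvable, exactly or to a stated accuracy. We claim no bound on the work this takes.

## 2. Preliminaries

Throughout, $B$ is a real separable Banach space with dual $B^*$ and closed unit ball $U$. We write $d(x,A)$ for the distance from $x$ to $A$, and $[n]=\{1,\dots,n\}$. The symbols $\varepsilon_j$ denote independent uniform signs.

Let $C\subset B$ be nonempty, closed and convex. For $F:C\times C\to\mathbb R$, let $Sol(F)$ be the set of $x\in C$ such that $F(x,y)\ge0$ for all $y\in C$. We use the conditions of Blum and Oettli [4]:

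- (R1) $F(x,x)=0$;
- (R2) $F(x,y)+F(y,x)\le0$;
- (R3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (R4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, $Sol(F)=\{x\in C:F(y,x)\le0\ \forall y\in C\}$. This set is closed and convex, and it is nonempty if $C$ is weakly compact [4].

The space has the Kadec–Klee property if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. If $B$ is smooth with duality mapping $J$, put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$
If $B$ is also reflexive and strictly convex, $\phi(\cdot,x_0)$ has a unique minimizer $Proj_Cx_0$ on $C$ [2].

A mapping $T:C\to C$ is closed if its graph is closed. It is generalized asymptotically quasi-$\phi$-nonexpansive if $Fix(T)\ne\emptyset$ and there are $k_n\to1$ and $\xi_n\to0$ with $\phi(v,T^nx)\le k_n\phi(v,x)+\xi_n$ for all $v\in Fix(T)$ and $x\in C$.

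A space has type $p\in[1,2]$ with constant $\tau$ if $\mathbb E\|\sum\varepsilon_jv_j\|\le\tau(\sum\|v_j\|^p)^{1/p}$ for all finite sequences $(v_j)$. We always write $q=p/(p-1)$. For bounded $C$, define
$$r_k(C)=\sup_{\|f_1\|,\dots,\|f_k\|\le1}\ \mathbb E\sup_{x\in C}\Big\langle x,\sum_{j=1}^k\varepsilon_jf_j\Big\rangle,\qquad f_j\in B^*.$$
This sequence is nondecreasing and subadditive, and $r_1(C)=\frac12\operatorname{diam}C$.

Let $(\Omega,\Sigma,\mu)$ be a probability space, and let $i_1,i_2,\dots$ be independent indices with law $\mu$. A family $\{S_i\}_{i\in\Omega}$ of nonempty closed convex sets is *measurable* if $i\mapsto d(x,S_i)$ is measurable for each $x$. Its solution set is the closed convex set
$$S=\{x: x\in S_i\text{ for }\mu\text{-almost every }i\}.$$

A *rule* with values in $C$ is a sequence of symmetric maps $\Phi:\Omega^t\to C$, $t\ge0$, measurable for the completed product measures. For $I\subset[n]$, write $i_I=(i_k)_{k\in I}$. The *averaged points* of the rule are
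$$x_n=2^{-n}\sum_{I\subset[n]}\Phi(i_I),\qquad x_n^+=2^{-n}\sum_{I\subset[n]}\Phi(i_I,i_{n+1}).\tag{2.1}$$

The following five lemmas will be used.

**Lemma 2.1** (see [20, Lemma 2.6]). *In a uniformly smooth, strictly convex space with the Kadec–Klee property, a closed generalized asymptotically quasi-$\phi$-nonexpansive mapping has a closed convex fixed point set.*

**Lemma 2.2** ([15]; see also [19]).

*(a) $B$ has a type greater than $1$ if and only if $B^*$ does, and if and only if $B$ does not contain the spaces $\ell_1^k$ uniformly. Uniformly smooth spaces have these properties.*

*(b) Let $\dim B=\infty$, and let $p_*$ be the supremum of the types of $B^*$. For every $k$ there are $f_1,\dots,f_k\in B^*$ such that $\frac12\|a\|_{p_*}\le\|\sum a_jf_j\|\le\|a\|_{p_*}$ for all $a\in\mathbb R^k$.*

**Lemma 2.3.** *Let $B$ be reflexive, smooth and strictly convex, with the Kadec–Klee property, and let $v=Proj_Cx_0$. If $\limsup\phi(y_m,x_0)\le\phi(v,x_0)$ and all weak cluster points of $\{y_m\}$ lie in $C$, then $y_m\to v$.*

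*Proof.* The sequence is bounded. By weak lower semicontinuity, each weak cluster point minimizes $\phi(\cdot,x_0)$ on $C$. Hence $y_m\rightharpoonup v$ and $\phi(y_m,x_0)\to\phi(v,x_0)$. This gives $\|y_m\|\to\|v\|$, and the Kadec–Klee property applies. ∎

**Lemma 2.4.** *For a measurable family, $S\subset S_i$ for almost every $i$, and $\bigcap_kS_{i_k}=S$ almost surely.*

*Proof.* The first claim follows by considering a countable dense subset of $S$. Let $D$ be countable and dense in $B$. Almost surely, $\{i_k\}$ meets each set $\{i:d(y,S_i)>a\}$ that has positive measure, where $y\in D$ and $a>0$ is rational.

If $x\notin S$, choose a rational $a>0$ with $\mu\{i:d(x,S_i)>2a\}>0$, and choose $y\in D$ with $\|x-y\|<a$. Then $d(y,S_{i_k})>a$ for some $k$, so $x\notin S_{i_k}$. ∎

**Lemma 2.5.** *Let $C$ be bounded, let $\Phi$ be any rule with values in $C$, and put $\Delta_n=\|x_n^+-x_n\|$. Then*
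$$\mathbb E\Delta_n\le\frac{2r_{n+1}(C)}{n+1}.\tag{2.2}$$
*If $C\subset RU$ and $B^*$ has type $p>1$ with constant $\tau$, then*
$$\mathbb E\Delta_n^q\le\frac{(2R\tau)^q}{n+1}.\tag{2.3}$$

*Proof.* Put $N=n+1$ and fix $i_1,\dots,i_N$. For $\varepsilon\in\{-1,1\}^N$, let $v(\varepsilon)=\Phi(i_I)$ with $I=\{j:\varepsilon_j=1\}$. Let $b_j$ and $a_j$ be the averages of $v$ over $\{\varepsilon_j=1\}$ and $\{\varepsilon_j=-1\}$, respectively. Then $b_j-a_j=2\mathbb E_\varepsilon[\varepsilon_jv(\varepsilon)]$.

Choose $f_j$ with $\|f_j\|\le1$ and $\langle b_j-a_j,f_j\rangle=\|b_j-a_j\|$. For $\lambda_j\ge0$,
$$\sum_j\lambda_j\|b_j-a_j\|=2\,\mathbb E_\varepsilon\Big\langle v(\varepsilon),\sum_j\varepsilon_j\lambda_jf_j\Big\rangle\le2\,\mathbb E_\varepsilon\sup_{x\in C}\Big\langle x,\sum_j\varepsilon_j\lambda_jf_j\Big\rangle.$$
Taking all $\lambda_j=1$ gives $\sum_j\|b_j-a_j\|\le2r_N(C)$. Under the type assumption the right side is at most $2R\tau\|\lambda\|_p$, so duality gives
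$$\sum_{j=1}^N\|b_j-a_j\|^q\le(2R\tau)^q.\tag{2.4}$$
Finally, $(a_N,b_N)=(x_n,x_n^+)$. By symmetry, each $\|b_j-a_j\|$ has the law of $\Delta_n$. Take expectations and divide by $N$. ∎

## 3. Main results

**Theorem 3.1.** *Let $B$ be separable, reflexive, smooth and strictly convex, with the Kadec–Klee property. Let $\{S_i\}$ be a measurable family with $S\neq\emptyset$. Let $\{m_n\}$ be any positive integers, and let $\delta_{(n,l)}$ be independent fair bits, independent of the indices. For $n,l\ge1$, generate*
$$\begin{cases}
x_0\in B\text{ arbitrary},\quad C_{(0,l)}=B,\\
C_{(n,l)}=C_{(n-1,l)}\cap S_{i_n}\quad\text{if }\delta_{(n,l)}=1,\\
C_{(n,l)}=C_{(n-1,l)}\quad\text{if }\delta_{(n,l)}=0,\\
u_{(n,l)}=Proj_{C_{(n,l)}}x_0,\\
z_n=\frac1{m_n}\sum_{l=1}^{m_n}u_{(n,l)},\\
x_n=\mathbb E[u_{(n,1)}\mid i_1,\dots,i_n].
\end{cases}$$
*Put $\bar x=Proj_Sx_0$ and $R=\|x_0\|+\phi(\bar x,x_0)^{1/2}$.*

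*(1) Almost surely, $\{x_n\}$ and $\{z_n\}$ converge strongly to $\bar x$.*

*(2) We have $\mathbb E\int d(x_n,S_i)\,d\mu(i)\le 2R\,r_{n+1}(U)/(n+1)$. If $B^*$ has type $p>1$ with constant $\tau$, then*
$$\mathbb E\int d(x_n,S_i)^q\,d\mu(i)\le\frac{(2R\tau)^q}{n+1}.$$

*(3) If $B$ has type $s$ with constant $\tau'$, then $\mathbb E\|z_n-x_n\|\le2R\tau' m_n^{1/s-1}$.*

*Proof.* There are five steps. By Lemma 2.4, we may discard a null set of indices and assume $S\subset S_i$ for all $i$.

**Step 1.** *The projections form a rule with values in $RU$.*

Put $\Phi(i_1,\dots,i_t)=Proj_{S_{i_1}\cap\dots\cap S_{i_t}}x_0$, and let $\Phi=x_0$ for $t=0$. These maps are symmetric. Since $\phi(\Phi,x_0)\le\phi(\bar x,x_0)$, we have $\|\Phi\|\le R$.

To check measurability, fix a dense sequence in $B$. Let $y_m$ be its first point at which
$$\phi(\cdot,x_0)+m\sum_{k\le t}d(\cdot,S_{i_k})$$
is less than its infimum plus $1/m$. Then $y_m$ is measurable, and the displayed function is at most $\phi(\Phi,x_0)+1/m$ at $y_m$. So $d(y_m,S_{i_k})\to0$ for each $k$, and Lemma 2.3 gives $y_m\to\Phi$. Thus $\Phi$ is a rule, and $x_n$ is its averaged point (2.1).

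**Step 2.** *For each $l$, $u_{(n,l)}\to\bar x$ almost surely.*

The indices $i_n$ with $\delta_{(n,l)}=1$ form an infinite independent sequence with law $\mu$. Hence $\bigcap_nC_{(n,l)}=S$ by Lemma 2.4. The sets $C_{(n,l)}$ decrease and are weakly closed, so every weak cluster point of $\{u_{(n,l)}\}_n$ lies in $S$. Lemma 2.3 applies.

**Step 3.** *Assertion (1) holds.*

Put $h_{N,l}=\sup_{n\ge N}\|u_{(n,l)}-\bar x\|\le2R$, and let $H_N$ be the conditional expectation of $h_{N,1}$ given all the indices. Almost surely, $h_{N,l}\downarrow0$ for every $l$, and $H_N\downarrow0$. Since $\|x_n-\bar x\|\le H_n$, we get $x_n\to\bar x$.

Given the indices, the variables $h_{N,l}$, $l\ge1$, are independent and identically distributed. So $m^{-1}\sum_{l\le m}h_{N,l}\to H_N$ almost surely, for every $N$. Given $a>0$, choose $N$ with $H_N<a$. Next choose $M$ so that these averages are less than $a$ for $m>M$. Finally choose $N'\ge N$ with $h_{N',l}<a$ for $l\le M$. Then $\|z_n-\bar x\|<a$ for all $n\ge N'$.

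**Step 4.** *Assertion (2) holds.*

Every term of $x_n^+$ in (2.1) lies in the convex set $S_{i_{n+1}}$. Therefore $d(x_n,S_{i_{n+1}})\le\Delta_n$. Since $i_{n+1}$ is independent of $x_n$, Lemma 2.5 gives both bounds.

**Step 5.** *Assertion (3) holds.*

Given the indices, the points $u_{(n,l)}$ are independent with mean $x_n$. Symmetrization gives
$$\mathbb E\|z_n-x_n\|\le\frac2{m_n}\mathbb E\Big\|\sum_{l\le m_n}\varepsilon_lu_{(n,l)}\Big\|\le2R\tau' m_n^{1/s-1}.\qquad∎$$

Lemmas 2.1 and 2.2(a) now give the following result in the setting of [20].

**Corollary 3.2.** *Let $B$ be separable, uniformly smooth and strictly convex, with the Kadec–Klee property. For $i\in\Omega$, let $T_i$ be a closed generalized asymptotically quasi-$\phi$-nonexpansive mapping on $C$, and let $F_i$ satisfy (R1)–(R4). Assume that the sets $S_i=Fix(T_i)\cap Sol(F_i)$ form a measurable family with a common point. Then Theorem 3.1 applies. Its mean errors for $x_n$, and for $z_n$ with $m_n$ a suitable power of $n$, are $O(Rn^{-1/q})$, where $q<\infty$ and the implied constant depend only on $B$.*

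The limit solves almost every problem of the family. We next determine when sampling can solve all of them. Call a family *continuous* if $\Omega$ is a topological space and each function $i\mapsto d(x,S_i)$ is continuous.

**Proposition 3.3.** *Let $B\ne\{0\}$ be as in Theorem 3.1, and let $\Omega$ be a topological space with the $\sigma$-algebra generated by its continuous real functions. The following are equivalent.*

*(a) Some randomized method that inspects finitely many members per step converges almost surely to a point of $\bigcap_iS_i$, for every continuous family with a common point.*

*(b) Some probability measure $\mu$ on $\Omega$ is positive on every nonempty set $\{h>0\}$ with $h$ continuous.*

*Proof.* Assume (b). If $x\in S$, then $\{i:d(x,S_i)>0\}$ is null and hence empty. Thus $S=\bigcap_iS_i$, and Theorem 3.1 gives (a).

Assume (a), and fix $e\neq0$. Run the method on the constant family $S_i=[0,e]$. List the inspected indices as $\iota_1,\iota_2,\dots$, adding dummy inspections if needed. Let $\mu=\sum_n2^{-n}\operatorname{law}(\iota_n)$.

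Suppose that $\{h>0\}$ is nonempty and null. After scaling and truncation, $0\le h\le1$ and $h$ attains $1$. The continuous families $[0,(1-h(i))e]$ and $[h(i)e,e]$ have the unique common points $0$ and $e$. Almost surely, both produce the same run as the constant family, which is a contradiction. ∎

The error estimates need no assumption on the norm, and the subproblems may be solved inexactly.

**Theorem 3.4.** *Let $B$ be any separable Banach space, let $\{S_i\}$ be measurable, and let $C\subset RU$. Let $\Phi$ be a rule with values in $C$ such that, almost surely, $d(\Phi(i_1,\dots,i_t),S_{i_k})\le\eta$ for all $k\le t$. Then*
$$\mathbb E\int d(x_n,S_i)\,d\mu\le\eta+\frac{2r_{n+1}(C)}{n+1}.$$
*If $B^*$ has type $p>1$ with constant $\tau$, then*
$$\mathbb E\int(d(x_n,S_i)-\eta)_+^q\,d\mu\le\frac{(2R\tau)^q}{n+1}.\tag{3.1}$$
*In that case, for $\beta\in(0,1)$, the point $w_n=n^{-1}\sum_{t=n}^{2n-1}x_t$ satisfies*
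$$\int(d(w_n,S_i)-\eta)_+^q\,d\mu\le\frac{(2R)^q\big(3\tau^q+4\log(1/\beta)\big)}{n}$$
*with probability at least $1-\beta$. A rule of this kind exists whenever $\eta>0$ and $S\cap C\neq\emptyset$.*

*Proof.* For existence, take the first point of a dense sequence in $C$ that is within $\eta$ of all the sampled sets.

Convexity of the distance gives $d(x_n^+,S_{i_{n+1}})\le\eta$. Hence $d(x_n,S_{i_{n+1}})\le\eta+\Delta_n$, and Lemma 2.5 yields the first two bounds.

For the last bound we use the two-martingale argument of [1]. All sums below run over $n\le t<2n$. Put
$$\xi_t=(\Delta_t/2R)^q\in[0,1],\qquad \zeta_t=\mathbb E[\xi_t\mid i_1,\dots,i_t].$$
Let $\mathcal G_t$ be the $\sigma$-algebra of events invariant under permutations of $i_1,\dots,i_t$. These $\sigma$-algebras decrease, $\xi_t$ is $\mathcal G_t$-measurable, and (2.4) gives $\mathbb E[\xi_t\mid\mathcal G_{t+1}]\le\tau^q/(t+1)$.

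Since $e^\xi\le1+(e-1)\xi$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(\sum\xi_t\Big)\le\exp((e-1)\tau^q).$$
Put $c=1-1/e$. Since $e^{-\xi}\le1-c\xi$ on $[0,1]$, conditioning in the usual order gives
$$\mathbb E\exp\Big(\sum(c\zeta_t-\xi_t)\Big)\le1.$$
By the Cauchy–Schwarz inequality, $\mathbb E\exp(\frac c2\sum\zeta_t)\le\exp(\frac{e-1}2\tau^q)$. Markov's inequality shows that $\sum\zeta_t\le3\tau^q+4\log(1/\beta)$ with probability at least $1-\beta$. By convexity, the integral for $w_n$ is at most $(2R)^qn^{-1}\sum\zeta_t$. ∎

We now drop the assumption that the members have a common solution. Let $C$ be bounded. Call $\{F_i\}$ an *$L$-family* on $C$ if $F_i(x,y)$ is jointly measurable in $(i,x,y)$, each $F_i$ satisfies (R1)–(R4), and each $F_i(x,\cdot)$ is $L$-Lipschitz. Define
$$F=\int F_i\,d\mu,\qquad G(x)=\sup_{y\in C}F(y,x).$$
The bifunctions are uniformly bounded, so $F$ satisfies (R1)–(R4) by Fatou's lemma. The gap $G$ is nonnegative and $L$-Lipschitz, and it vanishes exactly on $Sol(F)$.

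In $\mathbb EG(x_n)$ the supremum lies inside the expectation. This is the strong gap of [3], and stability of $x_n$ alone does not directly control it. We will also stabilize the maximizing point.

**Theorem 3.5.** *Let $\{F_i\}$ be an $L$-family on a bounded closed convex subset $C$ of a separable Banach space. Let $\Phi$ be a rule with values in $C$ such that, almost surely, for $t\ge1$,*
$$\frac1t\sum_{k=1}^tF_{i_k}(\Phi(i_1,\dots,i_t),y)\ge-\eta,\qquad\forall y\in C.\tag{3.2}$$
*Then*
$$\mathbb E\,G(x_n)\le\eta+\frac{10L\,r_{n+1}(C)}{n+1}.$$
*If $C$ is weakly compact, there is such a rule with $\eta=0$ whose value depends only on the sampled bifunctions.*

*Proof.* There are five steps. Put $N=n+1$ and fix $a>0$.

**Step 1.** *A rule exists if $C$ is weakly compact.*

Choose a sequence $\{f^k\}$ in the unit ball of $B^*$ with $\|x\|=\sup_k\langle x,f^k\rangle$ for all $x$. The function $\sum_k2^{-k}\langle x,f^k\rangle^2$ is strictly convex and weakly continuous on $C$. Let $\Phi$ be its unique minimizer on the nonempty weakly compact convex set $Sol(\sum_kF_{i_k})$.

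Membership in that set can be tested on countably many $y$, so it is a jointly measurable condition. The measurable projection theorem [10, Theorem III.23] shows that the minimum value, and then the minimizer, are measurable for the completed measure.

**Step 2.** *Reduction to the subproblems.*

The functions $F(y,\cdot)$ and $G$ are continuous, and $C$ is separable. So there is a measurable map $y(\cdot):C\to C$, with countably many values, such that $F(y(x),x)\ge G(x)-a$. Put $Y=y(x_n)$, which is a symmetric function of $i_1,\dots,i_n$. Put $j=i_{n+1}$. Then $\mathbb EG(x_n)\le a+\mathbb EF_j(Y,x_n)$.

The Lipschitz condition, convexity and (R2) give
$$F_j(Y,x_n)\le L\Delta_n+F_j(Y,x_n^+)\le L\Delta_n-2^{-n}\sum_{I\subset[n]}F_j(\Phi(i_I,j),Y).$$
By symmetry, the expectation of each term depends only on $t=|I|$. Using (2.2),
$$\mathbb EG(x_n)\le a+\frac{2Lr_N(C)}N+\sum_{t=0}^n2^{-n}\binom nt\theta_t,\qquad\theta_t=-\mathbb EF_j(\Phi(i_{[t]},j),Y).\tag{3.3}$$

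**Step 3.** *A bound for $\theta_t$.*

For $t\le n$, let $Y_t=\mathbb E[Y\mid i_1,\dots,i_t]$. Let $Y_{n+1}$ be a constant point of $C$. Each $Y_t$ is a symmetric $C$-valued function of $i_1,\dots,i_t$.

Apply Jensen's inequality conditionally on $(i_{[t]},j)$. Then rename $j$ as $i_{t+1}$, which does not change the joint law. We obtain
$$\theta_t\le-\mathbb EF_{i_{t+1}}(\Phi(i_{[t+1]}),Y_t)\le-\mathbb EF_{i_{t+1}}(\Phi(i_{[t+1]}),Y_{t+1})+L\,\mathbb E\|Y_{t+1}-Y_t\|.$$
Both $\Phi(i_{[t+1]})$ and $Y_{t+1}$ are symmetric in $i_1,\dots,i_{t+1}$. So in the first term on the right we may replace $F_{i_{t+1}}$ by the mean of $F_{i_1},\dots,F_{i_{t+1}}$. Now (3.2) gives
$$\theta_t\le\eta+L\,\mathbb E\|Y_{t+1}-Y_t\|.\tag{3.4}$$

**Step 4.** *If $s=n-t\ge1$, then $\mathbb E\|Y_{t+1}-Y_t\|\le2r_s(C)/s$.*

Fix $b>0$. Choose a measurable function $g(i_{[t+1]})$ with values in the norming sequence $\{f^k\}$ such that
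$$\langle Y_{t+1}-Y_t,g\rangle\ge\|Y_{t+1}-Y_t\|-b.$$
Work conditionally on $i_{[t]}$, so that $Y_t$ is constant. The functionals $g_k=g(i_{[t]},i_k)$, $t<k\le n$, are independent and identically distributed. Let $g_k'$ be independent copies, independent also of $Y$. By the symmetry of $Y$, for every $k$,
$$\mathbb E\langle Y,g_k\rangle=\mathbb E\langle Y_{t+1},g_{t+1}\rangle,\qquad\mathbb E\langle Y,g_k'\rangle=\mathbb E\langle Y_t,g_{t+1}\rangle.$$
Sum over $k$, and use the symmetry of the law of $g_k-g_k'$:
$$s\big(\mathbb E\|Y_{t+1}-Y_t\|-b\big)\le\mathbb E\Big\langle Y,\sum_k(g_k-g_k')\Big\rangle\le\mathbb E\sup_{x\in C}\Big\langle x,\sum_k\varepsilon_k(g_k-g_k')\Big\rangle\le2r_s(C).$$
Integrate over $i_{[t]}$ and let $b\to0$.

**Step 5.** *Conclusion.*

For $s=0$ we have $\|Y_{n+1}-Y_n\|\le2r_1(C)$. Thus, in all cases, $\mathbb E\|Y_{t+1}-Y_t\|\le4r_N(C)/(s+1)$. Also,
$$\sum_{s=0}^n2^{-n}\binom ns\frac1{s+1}\le\frac2N.$$
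Combine these bounds with (3.3) and (3.4), and let $a\to0$. ∎

We turn to optimality. A *method of size $n$* knows $B$, $C$, $\Omega$ and $\mu$. It selects at most $n$ indices, possibly adaptively and at random. It sees the corresponding sets or bifunctions in full and returns a point $\hat x$. For equilibrium problems we require $\hat x\in C$.

**Theorem 3.6.** *Let $n\ge1$, and consider any method of size $n$.*

*(1) Let $\dim B=\infty$, and let $q_*\in[2,\infty]$ be conjugate to the supremum $p_*$ of the types of $B^*$. Let $\mu$ be uniform on $[2n]$, and let $1\le k\le2n$. There is a family $\{S_i\}$ with a common point in $U$ such that*
$$\mathbb E\,\mu\{i:d(\hat x,S_i)\ge\tfrac13k^{-1/q_*}\}\ge\frac k{8n}.$$

*(2) Let $C$ be bounded, and let $\mu$ be uniform on $[3n]$. The supremum of $\mathbb EG(\hat x)$ over the $L$-families of the form $F_i(x,y)=\langle x-y,h_i\rangle$ is at least $Lr_n(C)/(6n)$.*

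*Proof.* In each part we construct a list of items carrying independent uniform signs $\sigma_j$. We assign the items to the indices by an independent uniform permutation. It suffices to bound the error averaged over these choices.

We may assume that the method inspects exactly $n$ distinct indices and is told the number and sign of each item it sees. At each step, the next item is uniform among the unseen ones, whatever the signs and the past. Hence the set $A$ of items seen is a uniform $n$-subset, independent of the signs. Given everything seen, the remaining signs are independent and uniform.

(1) Take $f_1,\dots,f_k$ from Lemma 2.2(b), and put $\gamma=\frac13k^{-1/q_*}$. Then $\|f_j\|\le1$ and $\|\sum a_jf_j\|\ge\frac32\gamma\|a\|_1$. So the closure of the convex set $\{(\langle x,f_j\rangle)_j:x\in U\}$ contains $[-\frac32\gamma,\frac32\gamma]^k$. The set itself therefore contains $[-\gamma,\gamma]^k$.

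For $j\le k$, let item $j$ be the hyperplane $\{x:\langle x,f_j\rangle=\gamma\sigma_j\}$. Let the other items be $B$. All items have a common point in $U$.

Each $j\le k$ is unseen with probability $1/2$. In that event, at least one of its two equally likely hyperplanes is at distance at least $\gamma$ from $\hat x$. The expected measure of such items is thus at least $\frac{k}{2n}\cdot\frac14$.

(2) Take $f_1,\dots,f_n$ in the unit ball of $B^*$, and put $\rho=\mathbb E\sup_{x\in C}\langle x,\sum\varepsilon_kf_k\rangle$. Let $g_1,\dots,g_{3n}$ list each $f_k$ three times. Let item $j$ be the bifunction $L\sigma_j\langle x-y,g_j\rangle$. With $g=\sum_j\sigma_jg_j$,
$$G(\hat x)=\frac L{3n}\Big(\sup_{y\in C}\langle y,g\rangle-\langle\hat x,g\rangle\Big).$$

A sum of three independent signs is symmetric and has mean modulus $3/2$. Jensen's inequality, applied to the moduli, gives $\mathbb E\sup_y\langle y,g\rangle\ge\frac32\rho$. The unseen signs have conditional mean zero, so
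$$\mathbb E\langle\hat x,g\rangle=\mathbb E\Big\langle\hat x,\sum_{j\in A}\sigma_jg_j\Big\rangle\le r_n(C).$$
Let $\rho$ tend to $r_n(C)$. ∎

Let $N(\varepsilon,\delta)$ be the least $n\ge1$ such that, on every probability space, some method of size $n$ achieves
$$\mathbb E\,\mu\{i:d(\hat x,S_i)>\varepsilon\}\le\delta$$
for all measurable families with $S\cap U\neq\emptyset$. Let $M_n(C,L)$ be the infimum, over methods of size $n$, of the worst expected gap for $L$-families on $C$ over arbitrary probability spaces.

**Corollary 3.7.** *Let $B$ be separable.*

*(1) Let $\dim B=\infty$, $0<\varepsilon<1/3$ and $0<\delta<1/4$. Then $N(\varepsilon,\delta)$ is finite if and only if $B$ does not contain $\ell_1^k$ uniformly. If $B^*$ has type $p>1$ with constant $\tau$, then*
$$\frac{(3\varepsilon)^{-q_*}}{16\,\delta}\le N(\varepsilon,\delta)\le\frac{(4\tau/\varepsilon)^q}{\delta}.$$
*Thus $q_*$ is the exact exponent of $1/\varepsilon$. The bounds match up to a constant when $B^*$ has type $p_*$.*

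*(2) For every nonempty weakly compact convex set $C\subset B$,*
$$\frac{L\,r_n(C)}{6n}\le M_n(C,L)\le\frac{20L\,r_n(C)}n.$$

*Proof.* (1) For the upper bound, use (3.1) with $C=U$ and $\eta=\varepsilon/2$, followed by Markov's inequality.

If $B$ contains $\ell_1^k$ uniformly, then $q_*=\infty$ by Lemma 2.2(a). Theorem 3.6(1), with $k=2n$, then excludes every $n$.

Otherwise, let $k$ be the largest integer less than $(3\varepsilon)^{-q_*}$. Then $k\ge\frac12(3\varepsilon)^{-q_*}$. If $2n<k$, Theorem 3.6(1) with $2n$ hyperplanes gives an expected violation of at least $1/4>\delta$. So a successful method has $2n\ge k$, and the same theorem forces $k/(8n)\le\delta$.

(2) Combine Theorems 3.5 and 3.6(2) with $r_{n+1}(C)\le2r_n(C)$. ∎

**Remark 3.8.** These results cover spaces that have no equivalent uniformly convex norm. By James [14], there is a separable nonreflexive space $X$ of type $2$. Let $X_k$ be increasing finite-dimensional subspaces with dense union, and let $B$ be the dual of $(\bigoplus X_k)_{\ell_2}$. Then $B$ is separable and reflexive but not superreflexive, and $B^*$ has type $2$. After a smooth, locally uniformly convex renorming, Theorem 3.1 gives strong convergence with mean error $O(n^{-1/2})$, as in a Hilbert space.

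Variational inequalities and convex programs are special cases of Theorem 3.5.

**Corollary 3.9.** *Let $C$ be a nonempty bounded closed convex subset of a separable Banach space, and let the data below be jointly measurable.*

*(1) Let $C$ be weakly compact, and let $A_i:C\to B^*$ be monotone and hemicontinuous with $\|A_ix\|\le L$. For any rule that solves the variational inequalities of the sampled sums,*
$$\mathbb E\sup_{y\in C}\int\langle x_n-y,A_iy\rangle\,d\mu\le\frac{10L\,r_{n+1}(C)}{n+1}.$$

*(2) Let $g_i:C\to\mathbb R$ be convex, $L$-Lipschitz and integrable in $i$, with mean $g$. For any rule that minimizes the sampled means to within $\eta$,*
$$\mathbb E\,g(x_n)-\inf_Cg\le\eta+\frac{2L\,r_{n+1}(C)}{n+1}.$$
*Such rules exist for every $\eta>0$. No method of size $n$ has a worst-case error below $Lr_n(C)/(6n)$.*

*Proof.* For (1), take $F_i(x,y)=\langle y-x,A_ix\rangle$.

For (2), take $F_i(x,y)=g_i(y)-g_i(x)$. In the proof of Theorem 3.5, $Y$ and all the $Y_t$ can now be the same constant approximate minimizer of $g$. Hence $\theta_t\le\eta$ in (3.4). The first $\eta$-minimizer in a dense sequence of $C$ defines a rule. The families in Theorem 3.6(2) have this form, which gives the lower bound. ∎

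We end with Hilbert spaces, where the averaging already cannot be omitted. The example is a variant of those in [21, 11].

**Theorem 3.10.** *Let $B$ be a separable Hilbert space, and let $\{S_i\}$ be measurable with $S\ne\emptyset$. Put $R=d(x_0,S)$ and $m_n=n$. Then the sequences of Theorem 3.1 converge almost surely to $P_Sx_0$, and*
$$\mathbb E\int d(x_n,S_i)^2\,d\mu\le\frac{4R^2}{n+1},\qquad\mathbb E\int d(z_n,S_i)^2\,d\mu\le\frac{9R^2}n.$$
*In contrast, for every $n\ge1$ there is a family of affine subspaces of $\ell_2$, with $x_0=0$ and $R=1$, for which the plain monotone projection $v_n=P_{S_{i_1}\cap\dots\cap S_{i_n}}x_0$ satisfies*
$$\mathbb E\,\mu\{i:d(v_n,S_i)\ge\tfrac12\}\ge\frac1{2e}.$$

*Proof.* Translate so that $x_0=0$, and apply Theorem 3.1 with $p=2$ and $\tau=1$. Orthogonality gives $\mathbb E\|z_n-x_n\|^2\le R^2/n$. The bound for $z_n$ follows from the triangle inequality in $L^2$.

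For the example, put $M=2^n$ and let $\mu$ be uniform on the subsets $\omega$ of $[M]$. With orthonormal vectors $e_0,\dots,e_M$, let $S_\omega$ be the affine hull of $\{e_0\}\cup\{e_j:j\in[M]\setminus\omega\}$. Then $S=\{e_0\}$.

Each $j\in[M]$ avoids all $n$ sampled subsets with probability $1/M$, independently of the others. Exactly one $j$ does so with probability $(1-1/M)^{M-1}\ge1/e$. In that event $v_n=(e_0+e_j)/2$. This point is at distance at least $1/2$ from $S_\omega$ whenever $j\in\omega$, and these $\omega$ have measure $1/2$. ∎
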